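# Randomly Initialized Gradient Descent on Cauchy and Geman–McClure Location Losses Tolerates Any Outlier Fraction Below 1/2 in High Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study gradient descent for robust M-estimation of location with the Cauchy loss, the Geman–McClure loss, and related power-law losses. The inliers have bounded noise, and a fraction $\epsilon<1/2$ of the samples is arbitrary. Every outlier can then create a spurious local minimum. We show that the basins of distant minima are nevertheless exponentially small in the dimension $p$. For any fixed data set, gradient descent started uniformly on a sufficiently large sphere ends within a constant distance of the ground truth, except with probability at most $C\sin^p\theta$. Here $\theta$ is any acute angle above an explicit critical angle, which is $\pi\epsilon$ for the Cauchy loss, and no angle below the critical one works. The constants do not depend on the dimension, the sample size, or the outliers. For small steps and noise at most one eighth of the loss scale, the iterates converge to the global minimum with exponentially high probability, with up to 30% outliers (Cauchy) or one sixth (Geman–McClure). The proof rests on a monotonicity formula for the gradient flow.**

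***Index Terms*—Robust location estimation, M-estimator, non-convex optimization, basin of attraction, random initialization, breakdown point.**

## I. Introduction

Estimating a location parameter $\mu^\star\in\mathbb R^p$ from contaminated samples is a basic task of robust statistics. An M-estimator [1] minimizes a sum of losses of the residuals. Under the Cauchy and Geman–McClure losses [2], [3], the influence of a sample tends to zero as its residual grows. This property suppresses gross errors, but it makes the objective non-convex. The standard advice is therefore to start a local method from an estimate that is already robust [2].

Yang, Zhao, and Sun [4] asked why descent methods often succeed without such a start. Their answer is that the objective has a unique local minimum when all samples lie in a small ball around $\mu^\star$. This hypothesis excludes outliers. The conclusion cannot extend to them, because a single distant outlier creates a second local minimum.

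Other work deals with this obstacle in three ways. The first confines the analysis to a predetermined ball containing the ground truth [5]–[7]. The closest such result is that of Zhang, Mei, Shi, and Xu [7] for regression, which allows a small contamination level depending on the radius of the ball. The second replaces the objective by a function of sample weights whose stationary points are all good [8], [9]. The third, graduated non-convexity, changes the loss during the run [10], [11]. Separately, random initialization is known to avoid strict saddle points [12] and to suffice for phase retrieval [13]. These results do not say whether plain gradient descent avoids local minima planted by an adversary.

In this paper, we answer that question by bounding basins of attraction. Let $\epsilon<1/2$ be the outlier fraction. When the data lie in a hyperplane through $\mu^\star$, gradient descent reaches a bounded neighborhood of $\mu^\star$ from every point whose elevation above the hyperplane exceeds a sharp angle $\theta_\epsilon$. For general data fixed in advance, the worst-case failure probability of a distant random start decays exponentially in $p$, and the best base of the exponential is $\sin\theta_\epsilon$. Under explicit bounds on noise and contamination, small steps lead to the global minimum. To our knowledge, these are the first guarantees for these unmodified objectives that allow a constant fraction of arbitrary outliers and use neither a robust start nor a constraint.

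Several ingredients have precedents. For harmonic potentials, Gauss's law determines the sizes of basins, as in gravitational allocation [14]. Steinerberger [15] studies planar flows of logarithmic and Riesz potentials from a random direction at infinity. Poisson flow models [16] add coordinates to the data and use the height as time. The Hessian inequality we start from is the elementary one behind the plurisubharmonicity of Riesz kernels [17]. Our potentials are far from harmonic when $p$ is large, and we replace conservation of flux by a monotonicity formula along curves.

All proofs are in the supplementary materials.

## II. Problem Formulation

Given $x_1,\dots,x_n\in\mathbb R^p$ with $p\ge2$, the estimation problem is

$$\min_{\mu\in\mathbb R^p}\ \mathcal L(\mu)=\frac1n\sum_{i=1}^n\ell\big(\|\mu-x_i\|^2\big).\tag{1}$$

We write $\mathcal B(a,r)$ for the closed Euclidean ball, and we measure lengths in units of the scale of the loss.

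**Assumption 1** (Power-law Loss). *For some real $d\ge2$, $\ell'(r)=\frac12(1+r)^{-d/2}$.*

The Cauchy loss $\frac12\log(1+r)$ has $d=2$. The Geman–McClure loss $\frac{r}{2(1+r)}$ has $d=4$.

**Assumption 2** (Worst-case Noise with Outliers). *For some $\kappa\ge0$ and $0<\epsilon<1/2$, at least $(1-\epsilon)n$ samples, called inliers, lie in $\mathcal B(\mu^\star,\kappa)$. The other samples are arbitrary.*

Define

$$w_i(\mu)=(1+\|\mu-x_i\|^2)^{-d/2},\qquad W=\frac1n\sum_iw_i,\qquad m=\frac{\sum_iw_ix_i}{\sum_iw_i}.$$

The gradient is $g=\nabla\mathcal L=W(\mu-m)$, and we have $W\le1$ and $\|g\|\le1$. Gradient descent reads

$$\mu_{k+1}=\mu_k-\eta_kg(\mu_k)=(1-\alpha_k)\mu_k+\alpha_km(\mu_k),\qquad \alpha_k=\eta_kW(\mu_k).\tag{2}$$

We consider two step rules with a parameter $\alpha>0$. Both give $\alpha_k\le\alpha$.

- **(S1)** The constant step $\eta_k=\alpha$.
- **(S2)** The damped fixed-point iteration $\eta_k=\alpha/W(\mu_k)$.

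A *random start* is $\mu_0=c+Ru$, where $c\in\mathbb R^p$, $R>0$, and $u$ is uniform on the unit sphere.

*Remark 3.* The data are fixed before $u$ is drawn. They may depend on $c$, $R$, and the step rule. An adversary who also knew $u$ could place an outlier at $\mu_0$.

## III. Geometric Analysis

We first record why a landscape without spurious minima cannot be expected.

**Proposition 4** (Spurious Minima). *Suppose Assumption 1 holds. If $x_j$ is at distance at least $2^{3d/2+1}n$ from every other sample, then $m$ maps $\mathcal B(x_j,1)$ into $\mathcal B(x_j,1/2)$, and $\mathcal B(x_j,1)$ contains a local minimum of $\mathcal L$.*

Thus there can be $\lfloor\epsilon n\rfloor$ local minima arbitrarily far from $\mu^\star$. To describe their basins, define the *critical angle* $\theta_\epsilon\in(0,\pi/2)$ by

$$\Phi(\theta_\epsilon)=\epsilon,\qquad \Phi(\theta)=\frac{\int_0^\theta\sin^{d-2}\psi\,d\psi}{\int_0^\pi\sin^{d-2}\psi\,d\psi}.\tag{3}$$

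For the Cauchy loss, $\theta_\epsilon=\pi\epsilon$. For the Geman–McClure loss, $\theta_\epsilon-\sin\theta_\epsilon\cos\theta_\epsilon=\pi\epsilon$.

Call the data *flat* if some unit vector $v$ is orthogonal to every $x_i-\mu^\star$. In that case, write a point as $\mu=\mu^\star+hv+y$ with $y\perp v$. It has *height* $h$, *offset* $\|y\|$, and *elevation* $\arcsin(h/\|\mu-\mu^\star\|)$.

**Theorem 5** (Cone Inequality). *Suppose Assumptions 1 and 2 hold and the data are flat. Start the flow $\dot\mu=-g(\mu)$ at elevation $\theta\in(0,\pi/2]$. At every time, its height $h>0$ and offset $Y$ satisfy*

$$\int_{h\cot\theta}^{Y}\frac{h^{d-1}\,dy}{\big(1+h^2+(y+\kappa)^2\big)^{d/2}}\ \le\ \frac{\epsilon}{1-\epsilon}\int_\theta^\pi\sin^{d-2}\psi\,d\psi+\frac{\kappa}{h\sin\theta}.\tag{4}$$

Inequality (4) limits the total sideways pull of the outliers, however they are spread over directions and scales. In the limit of large $h$, it says that the current elevation $\theta_t$ obeys $(1-\epsilon)\Phi(\theta_t)\ge\Phi(\theta)-\epsilon$. If $\theta>\theta_\epsilon$, the flow therefore stays in a cone with apex $\mu^\star$ until it is near the apex. This carries over to (2).

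**Theorem 6** (Cone of Attraction). *Suppose Assumptions 1 and 2 hold, and fix $\theta\in(\theta_\epsilon,\pi/2)$. There are $\Gamma,\alpha_0>0$, depending only on $d,\epsilon,\kappa,\theta$, with the following property. Use (S1) with $\alpha\le1/2$ or (S2) with $\alpha\le\alpha_0$. If the data are flat and $\mu_0$ has elevation at least $\theta$, then $\limsup_k\|\mu_k-\mu^\star\|\le\Gamma$.*

Any data set becomes flat when a zero coordinate is appended. The start $(c,R)$ then succeeds whenever $R>\|c-\mu^\star\|\tan\theta$. This holds in every dimension, even if the adversary knows the start. At height $h$, the weights are those of the same loss at scale $\sqrt{1+h^2}$. Gradient descent thus performs graduated non-convexity by itself as $h$ decreases.

Our main result needs no flatness and no extra coordinate.

**Theorem 7** (Random Initialization). *Suppose Assumptions 1 and 2 hold, and fix $\theta\in(\theta_\epsilon,\pi/2)$. There are $\Gamma,\alpha_0,C>0$, depending only on $d,\epsilon,\kappa,\theta$, with the following property. Use (S1) with $\alpha\le1/2$ or (S2) with $\alpha\le\alpha_0$, from a random start with $R\ge C\|c-\mu^\star\|$. Then, with probability at least*

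$$1-C\sin^p\theta,$$

*we have $\|\mu_k-\mu^\star\|\le\Gamma$ for all large $k$. Under (S2), this holds for all $k\ge\alpha^{-1}\log(1+R)$.*

The sample size is unrestricted, so the outliers may form an arbitrarily fine net around the inliers. The radius $R$ may be arbitrarily large and need not be related to the outliers. Taking $c=\mu^\star$ shows that the failing starts occupy a fraction at most $C\sin^p\theta$ of *every* sphere centered at $\mu^\star$.

Since $\epsilon$ can be any number below $1/2$, the algorithm has breakdown point $1/2$ in the limit $p\to\infty$. For bounded losses, even the global minimizer can have a smaller breakdown point [18].

The angle in Theorems 6 and 7 cannot be lowered.

**Theorem 8** (Sharpness). *Suppose Assumption 1 holds, and fix $\epsilon\in(0,1/2)$ and $\theta\in(0,\theta_\epsilon)$. There are $c_0,\alpha_0,R_0>0$, depending only on $d,\epsilon,\theta$, with the following property. For every $p\ge2$ and $R\ge R_0$, there are data on a line $\mu^\star+\mathbb Re$ that satisfy Assumption 2 with $\kappa=0$ and for which*

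$$\liminf_k\|\mu_k-\mu^\star\|\ge c_0R$$

*whenever $\mu_0=\mu^\star+Ru$ and the unit vector $u$ is within angle $\theta$ of $e$. For uniform $u$, this failure has probability at least $c_0\sin^p\theta$. Both claims hold for (S1) with $\alpha\le1/2$ and for (S2) with $\alpha\le\alpha_0$.*

For example, with 25% outliers the optimal base $\sin\theta_\epsilon$ is $1/\sqrt2$ for the Cauchy loss and about $0.915$ for the Geman–McClure loss.

Under stronger bounds on the noise and contamination, (4) also identifies the limit.

**Corollary 9** (Convergence to the Global Minimum). *Suppose Assumption 2 holds with $\kappa\le1/8$. Take the Cauchy loss with $\epsilon\le3/10$, or the Geman–McClure loss with $\epsilon\le1/6$. Then $\mathcal L$ has a unique global minimum $\hat\mu$, and $\|\hat\mu-\mu^\star\|\le1/2$. There are absolute constants $\alpha_0,c_0,C>0$ such that either step rule with $\alpha\le\alpha_0$, from a random start with $R\ge C\|c-\mu^\star\|$, converges to $\hat\mu$ with probability at least $1-Ce^{-c_0p}$.*

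At unit scale, the uniqueness condition of [4, Corollary 7] implies $\kappa<1/(6\sqrt2)<1/8$. Corollary 9 covers that noise range with outliers present, for random starts in high dimension.

## IV. Examples

Theorem 7 depends on both the tail of the loss and the size of the step.

**Proposition 10** (Two Outliers Suffice). *Fix $n\ge3$, $p\ge2$, and a unit vector $e$. Put $n-2$ samples at $\mu^\star=c=0$, and let $L$ be sufficiently large. In each case below, the probability that $\|\mu_k\|\ge L/2$ for all $k\ge1$ tends to one as $R\to\infty$.*

1. *The loss is the Welsch loss, so that $w_i=e^{-\|\mu-x_i\|^2}$. The outliers are $\pm Le$, and either step rule is used with $\alpha\le1$.*
2. *Assumption 1 holds. The outliers are $Le$ and $(n-1)Le$, and the undamped iteration $\mu_{k+1}=m(\mu_k)$ is used.*

With the Welsch loss, a distant iterate responds almost only to its nearest sample. The undamped iteration instead jumps near the sample mean in one step, and so loses the height that protects gradient descent.

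## V. Conclusion

Outliers create spurious minima in Cauchy and Geman–McClure location objectives. For any outlier fraction below one half, the distant minima attract an exponentially small share of each sphere around the ground truth, and we have determined the sharp exponential rate. Our constants are large and grow as $\theta$ approaches $\theta_\epsilon$, so Theorem 7 is informative only in high dimension. The exact worst-case failure probability in a fixed dimension is left open.

---

# Supplementary Materials

Throughout, we translate so that $\mu^\star=0$. We write $\operatorname{av}$ for the average over $i=1,\dots,n$.

## Appendix A: Proofs of Propositions 4 and 10

Let $\mu\in\mathcal B(x_j,1)$ and $L_i=\|x_i-x_j\|$. Then $w_j\ge2^{-d/2}$, and $w_i\le(L_i/2)^{-d}$ for $i\ne j$. Hence

$$\|m(\mu)-x_j\|\le2^{3d/2}\sum_{i\ne j}L_i^{1-d}\le\tfrac12.$$

On the boundary of the ball, $\langle g,\mu-x_j\rangle\ge W/2>0$. The minimum of $\mathcal L$ over the ball is therefore interior. This proves Proposition 4.

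For case 1 of Proposition 10, suppose $\langle e,\mu\rangle\ge3L/4$. Every other sample has at most $e^{-L^2/2}$ times the weight of $Le$. Thus $\langle e,m\rangle\ge L(1-2ne^{-L^2/2})\ge3L/4$ for large $L$. This half-space is invariant under (2), and so is its reflection. The start lies in one of the two with probability tending to one.

For case 2, the ratios of the weights at $\mu_0$ tend to one as $R\to\infty$, uniformly in $u$. So $\mu_1$ tends to the sample mean $Le$. Proposition 4 then keeps all later iterates in $\mathcal B(Le,1)$. ∎

## Appendix B: Proof of Theorem 5

Let $\|a\wedge b\|$ be the area of the parallelogram spanned by $a$ and $b$. The Hessian is

$$\nabla^2\mathcal L=WI-d\operatorname{av}\left[w_i\frac{(\mu-x_i)(\mu-x_i)^\top}{1+\|\mu-x_i\|^2}\right].$$

The subtracted matrix is positive semidefinite with trace at most $dW$. Hence every orthogonal projection $P$ of rank two satisfies

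$$\operatorname{tr}(P\nabla^2\mathcal L)\ge(2-d)W.\tag{5}$$

Flatness gives $\langle v,g\rangle=Wh$, so $\dot h=-Wh$. A trajectory stays in the convex hull of its start and the data, where $W$ is bounded below. A positive height therefore decreases strictly and tends to zero.

*Monotonicity formula.* Let $\xi$ solve $\dot\xi=-\nabla^2\mathcal L\,\xi$ along a trajectory of positive height. The gradient $g$ solves the same equation. If $g$ and $\xi$ are dependent at one time, they are always dependent. Otherwise, differentiating their Gram determinant gives

$$\frac{d}{dt}\log\|g\wedge\xi\|=-\operatorname{tr}(P\nabla^2\mathcal L),$$

where $P$ projects onto their span. By (5) and $\dot h=-Wh$,

$$h^{d-2}\|g\wedge\xi\|\quad\text{is non-increasing in time.}\tag{6}$$

*Transporting a segment.* Write the start as $Ru$, with $\|u\|=1$ and $\langle v,u\rangle=\sin\theta$. Fix a height $h\le R\sin\theta$. For $\sigma\in[h/\sin\theta,R]$, let $\gamma(\sigma)$ be the point where the trajectory from $\sigma u$ has height $h$. By the implicit function theorem, $\gamma$ is smooth. Its offset runs from $h\cot\theta$ to $Y$.

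Along the trajectory from $\sigma u$, take $\xi(0)=u$. At $\gamma(\sigma)$, the vector $\gamma'$ differs from $\xi$ by a multiple of $g$. Since $\gamma'\perp v$, at that point

$$\|g\wedge\xi\|=\|g\wedge\gamma'\|\ge\langle v,g\rangle\|\gamma'\|=hW(\gamma)\|\gamma'\|.$$

Now (6) and the triangle inequality give

$$h^{d-1}W(\gamma)\|\gamma'\|\le(\sigma\sin\theta)^{d-2}\operatorname{av}\big[w_i(\sigma u)\|x_i\wedge u\|\big].\tag{7}$$

We integrate (7) over $\sigma$. Let $a\ge1-\epsilon$ be the inlier fraction. At offset $y$, we have $W\ge a(1+h^2+(y+\kappa)^2)^{-d/2}$. So the integral of the left side is at least $a$ times the left side of (4).

On the right side, an inlier has $w_i(\sigma u)\le(\sigma\sin\theta)^{-d}$. Its term integrates to at most

$$\int_{h/\sin\theta}^\infty\frac{\kappa\,d\sigma}{(\sigma\sin\theta)^2}=\frac{\kappa}{h\sin\theta}.$$

For an outlier $x_i\ne0$, the angle $\vartheta$ between $u$ and $x_i$ lies in $[\theta,\pi-\theta]$. Let $r=\|\sigma u-x_i\|$, and let $\psi$ be the angle between $\sigma u-x_i$ and $x_i$. As $\sigma$ runs over $(0,\infty)$, $\psi$ decreases from $\pi$ to $\vartheta$, with

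$$\sin\psi=\frac{\sigma\sin\vartheta}{r},\qquad \frac{d\psi}{d\sigma}=-\frac{\|x_i\wedge u\|}{r^2}.$$

Since $w_i\le r^{-d}$, its term integrates to at most

$$\Big(\frac{\sin\theta}{\sin\vartheta}\Big)^{d-2}\int_\vartheta^\pi\sin^{d-2}\psi\,d\psi\le\int_\theta^\pi\sin^{d-2}\psi\,d\psi.$$

Averaging over the samples and dividing by $a$ proves (4). ∎

## Appendix C: Proofs of Theorems 6 and 7

Call a triple $(\theta',h_*,Y_*)$ *admissible* if (4) is false at these values. Put $r_*=(h_*^2+Y_*^2)^{1/2}$ and $Z=r_*/h_*$. Admissibility forces $Y_*>h_*\cot\theta'$, so $Z>1/\sin\theta'$.

Substituting $y=h\zeta$ turns the left side of (4) into

$$\int_{\cot\theta}^{Y/h}\big(1+h^{-2}+(\zeta+\kappa/h)^2\big)^{-d/2}d\zeta.$$

For fixed $Y/h\ge\cot\theta$, this increases with $h$ and $\theta$. The right side of (4) is non-increasing in both. So for flat data, a flow started at elevation at least $\theta'$ satisfies

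$$\|\mu\|\le Zh\quad\text{as long as }h\ge h_*.\tag{8}$$

As $h\to\infty$ and $Y/h\to\infty$, the ratio of the left side of (4) to the right side tends to $\frac{(1-\epsilon)\Phi(\theta)}{\epsilon(1-\Phi(\theta))}$. Hence every $\theta'\in(\theta_\epsilon,\pi/2]$ belongs to an admissible triple with $h_*\ge2$. Choosing $\theta'\in(\theta_\epsilon,\theta)$, we obtain both theorems from the next two lemmas.

**Lemma 11** (Entry). *Let $(\theta',h_*,Y_*)$ be admissible, let $\theta'<\theta<\pi/2$, and let $r>r_*$. There are $\alpha_0,C,r'>0$, depending only on these numbers and $d,\kappa$, such that the following holds. Under either rule with $\alpha\le\alpha_0$, some iterate lies in $\mathcal B(0,r)$:*

*(a) always, if the data are flat and $\mu_0$ has elevation at least $\theta$;*

*(b) with probability at least $1-C\sin^p\theta$, for a random start with $R\ge C\|c\|$.*

*Under (S2) with $h_*\ge2$, its index is at most $\alpha^{-1}\log(1+R)$. Under (S1) with any $\alpha\le1/2$, claims (a) and (b) hold with $r'$ in place of $r$.*

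**Lemma 12** (No Escape). *Let $\alpha\le1$. If an iterate lies in $\mathcal B(0,r)$, then all later iterates lie in $\mathcal B(0,\Gamma)$, where $\Gamma$ depends only on $d,\epsilon,\kappa,r$.*

### A. Proof of Lemma 11

We compare the iterates with the flow for a nearby flat data set. The samples that cannot be flattened are few, but they could still trap an iterate that passes very close to them. Step 3 shows that this is unlikely.

Assume $\alpha\le1/2$, and set

$$b=\tfrac12\sin\theta',\quad B=2Z+1,\quad S=2/h_*,\quad q_0=20B/b,\quad M=q_0^{d+1}+2.$$

In this proof, $K$ denotes a constant that may change from line to line and depends only on $d,\kappa$ and the admissible triple.

**Step 1: Rescaling.** In case (a), put $R=\|\mu_0\|$. Define

$$s_0=1/R,\qquad s_{k+1}=s_k/(1-\alpha_k),\qquad z_k=s_k\mu_k.$$

Then (2) becomes $z_{k+1}=z_k+(s_{k+1}-s_k)m(\mu_k)$. Let $z(s)$ be the linear interpolant, and write $\mu[s]=\mu_k$ for $s_k\le s<s_{k+1}$. On this interval, $s\le2s_k$ and $z(s)-s\mu_k=(s-s_k)(m(\mu_k)-\mu_k)$. Since $s-s_k\le\alpha_ks$,

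$$z'(s)=m(\mu[s]),\qquad\|z(s)-s\mu[s]\|\le s\|\mu_{k+1}-\mu_k\|.\tag{9}$$

Under (S1), the last quantity is at most $s$.

**Step 2: Estimates on $m$.** Say that $(s,\mu)$ is *in range* if $0<s\le S$ and $s\|\mu\|\le2B$. Define

$$D_i=s\sqrt{1+\|\mu-x_i\|^2},\quad\omega_i=D_i^{-d},\quad q_i(s,\mu)=\frac{1+s\|x_i\|}{D_i},\quad e_i(s)=\frac{\|x_i\|}{(1+s\|x_i\|)^2}.$$

Note that $q_i$ decreases in $s$, that $\int_0^\infty e_i\,ds\le1$, and that $se_i\le1$. We have $m=\operatorname{av}[\omega_ix_i]/\operatorname{av}\omega_i$. In range, the inliers ensure $\operatorname{av}\omega_i\ge1/K$.

Let $(s,\mu)$ and $(s,\tilde\mu)$ be in range. Suppose numbers $Q_i$ satisfy

$$Q_i\ge\max\{1,q_i(s,\mu),q_i(s,\tilde\mu)\}^{d+1},\qquad\operatorname{av}Q_i\le2M.$$

Put $\Lambda(s)=\operatorname{av}[Q_ie_i(s)]$, so that $\int_0^\infty\Lambda\le2M$ and $s\Lambda\le2M$. We claim that

$$\|m(\mu)\|\le K\Lambda(s),\qquad\|m(\mu)-m(\tilde\mu)\|\le K\Lambda(s)\,s\|\mu-\tilde\mu\|.\tag{10}$$

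The first bound follows from $\omega_i\|x_i\|\le Q_ie_i$, which uses $d\ge2$. For the second, the mean value theorem gives

$$|\omega_i-\tilde\omega_i|\le dQ_i(1+s\|x_i\|)^{-2}\,s\|\mu-\tilde\mu\|.$$

Insert this, and the first bound for $m(\tilde\mu)$, into the identity

$$m(\mu)-m(\tilde\mu)=\frac{\operatorname{av}[(\omega_i-\tilde\omega_i)(x_i-m(\tilde\mu))]}{\operatorname{av}\omega_i}.$$

**Step 3: Close encounters are rare.** For a run of (2), define

$$Q_{i,k}=\max\Big\{1,\max_{j\le k}q_i(s_j,\mu_j)\Big\}^{d+1},\qquad N_k=\operatorname{av}Q_{i,k},$$

with $Q_{i,-1}=1$. Call the index $k$ *tame* if $s_k\le S$, $N_{k-1}\le M$, and $b/2\le\|z_j\|\le B$ for all $j\le k$. If $k$ is tame and $s_0\le s<s_k$, then $(s,\mu[s])$ is in range and $q_i(s,\mu[s])^{d+1}\le Q_{i,k-1}$.

Let $q_i^*$ be the supremum of $q_i(s_k,\mu_k)$ over tame $k$, or zero if there is none. We claim that a random start satisfies

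$$\mathbb P(q_i^*>t)\le(K/t)^{p-2}\qquad(t>0,\ p\ge3),\tag{11}$$

under (S1), and also under (S2) when $\alpha\le1/K$.

It suffices to treat $t$ so large that $\delta=(1+B)/(t-1)$ lies in $(0,b/4]$. Suppose $q_i(s_k,\mu_k)>t$ at a tame index. Since $1+s_k\|x_i\|\le1+B+D_i$, we get $D_i\le\delta$. Hence

$$s_k\le\delta,\qquad\|z_k-s_kx_i\|\le\delta,\qquad s_k\|x_i\|\in[b/4,2B].$$

Divide the last interval into at most $K/\delta$ pieces of length at most $\delta$. Consider two runs, with directions $u$ and $\tilde u$, whose encounters fall in the same piece. Let the encounters occur at rescaled times $\sigma\le\tilde\sigma$, and put $\Delta=z-\tilde z$.

By (10), $\|\tilde z(\tilde\sigma)-\tilde z(\sigma)\|\le K(\tilde\sigma-\sigma)/\sigma\le K\delta$. It follows that $\|\Delta(\sigma)\|\le K\delta$.

On $[s_0,\sigma)$, apply (10) with $Q_i$ equal to the larger of the two runs' values just before their encounters.

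- Under (S1), (9) gives $s\|\mu[s]-\tilde\mu[s]\|\le\|\Delta(s)\|+2\delta$.
- Under (S2), the runs share the grid $(s_j)$. On $[s_j,s_{j+1})$, (10) gives $\|\Delta(s)-\Delta(s_j)\|\le K\alpha\|\Delta(s_j)\|$. For small $\alpha$, this yields $s\|\mu[s]-\tilde\mu[s]\|\le2\|\Delta(s_j)\|\le4\|\Delta(s)\|$.

In both cases, $\|\Delta'\|\le K\Lambda(\|\Delta\|+\delta)$. Grönwall's inequality, applied backward from $\sigma$, gives

$$\|u-\tilde u\|=\|\Delta(s_0)\|\le K\delta.$$

A subset of the unit sphere of diameter $\varrho$ has probability at most $\varrho^{p-1}$. Summing over the pieces bounds the probability by $(K/\delta)(K\delta)^{p-1}$, which proves (11).

Fix $T\ge1$ with $K/T\le\sin\theta$, for the constant in (11). Dimensions below any fixed constant are covered by enlarging $C$, so assume $p\ge d+4$. Summing (11) over $t=2^jT$ gives

$$\mathbb E\big[(q_i^*)^{d+1}\mathbf 1\{q_i^*>T\}\big]\le2(2T)^{d+1}\sin^{p-2}\theta.$$

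By Markov's inequality, except with probability $C\sin^p\theta$,

$$\operatorname{av}\big[(q_i^*)^{d+1}\mathbf 1\{q_i^*>T\}\big]\le1.\tag{12}$$

**Step 4: An approximate hyperplane.** Let $0<\beta\le\min\{b/(16B),T^{-d-1}\}$ be a constant, to be fixed in Step 5. Neither $K$ nor $T$ depends on it. Given a unit vector $v$, call $x_i$ *regular* if $|\langle v,x_i\rangle|\le\beta\|x_i\|$, and *exceptional* otherwise. We need a vector $v$ for which at most $\beta n$ samples are exceptional and

$$\tfrac12\le\|z_0\|\le2,\qquad\langle v,z_0\rangle\ge\|z_0\|\sin\theta'\ge b.\tag{13}$$

In case (a), the given normal works, and all samples are regular.

In case (b), consider $\operatorname{av}[x_ix_i^\top/\|x_i\|^2]$, where zero samples contribute zero. Its trace is at most one. The span $E$ of its eigenvectors with eigenvalue above $\beta^3$ therefore has dimension $l\le\beta^{-3}$. By Markov's inequality, every unit vector $v\perp E$ has at most $\beta n$ exceptional samples.

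Fix $t\in(\sin\theta',\sin\theta)$, and assume as we may that $p>\beta^{-3}+2$. If $l=0$, then $\|P_{E^\perp}u\|=1$. Otherwise $\|P_{E^\perp}u\|^2$ has the law $\mathrm{Beta}((p-l)/2,l/2)$. Hence

$$\mathbb P(\|P_{E^\perp}u\|\le t)=O\big(p^{l/2}t^{p-l}\big)=O(\sin^p\theta),$$

with constants depending only on $\beta,t,\theta$. Outside this event, take $v=P_{E^\perp}u/\|P_{E^\perp}u\|$. Since $z_0=u+c/R$, (13) holds when $\|c\|/R$ is below a fixed constant. From now on, in case (b), we work on the event where both this construction and (12) hold.

For a regular sample,

$$q_i(s,\mu)\le q_0\quad\text{if }(s,\mu)\text{ is in range and }s\langle v,\mu\rangle\ge b/2.\tag{14}$$

Indeed, if $s\|x_i\|\ge4B$, then $D_i\ge s\|x_i\|/2$. Otherwise $D_i\ge b/2-4B\beta\ge b/4$.

**Step 5: Comparison with a flat flow.** Define $\bar x_i=x_i-\langle v,x_i\rangle v$ for regular samples and $\bar x_i=0$ for exceptional ones. These data are flat and satisfy Assumption 2. Bars denote the quantities associated with them.

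Let $\bar\mu$ be their gradient flow from $\mu_0$, parametrized by $s=\langle v,z_0\rangle/h$. Then $\bar z=s\bar\mu$ satisfies

$$\bar z'=\bar m(\bar z/s),\qquad\bar z(s_0)=z_0,\qquad\langle v,\bar z\rangle=\langle v,z_0\rangle.$$

Put $s_*=\langle v,z_0\rangle/h_*\le S$. If $s_0\ge s_*$, then $\|\mu_0\|\le h_*/\sin\theta'<r$, and we are done. Otherwise (8) gives

$$\|\bar z\|\le Z\langle v,z_0\rangle\le2Z\quad\text{on }[s_0,s_*].\tag{15}$$

Fix $\tau\in(0,b/2]$ with $(Z+\tau/b)h_*<r$. We prove by induction that every $k$ with $s_k\le s_*$ is tame and satisfies $\|z-\bar z\|\le\tau$ on $[s_0,s_k]$. This holds for $k=0$ by (13).

Assume it holds for $k$, and that $s_{k+1}\le s_*$. Then $\langle v,z_j\rangle\ge b/2$ for $j\le k$. Apply (14) to the regular samples and (12) to the exceptional ones, if there are any. This gives

$$N_k\le q_0^{d+1}+\beta T^{d+1}+1\le M.$$

For $s\in[s_0,s_{k+1})$, both $\mu[s]$ and $\bar z/s$ meet the conditions of (14). Every $\bar x_i$ is regular, and $\bar e_i\le4e_i$. Put $\lambda=\operatorname{av}e_i$. Applying (10) to the flat data gives

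$$\|\bar m(\mu[s])\|\le K\lambda,\qquad\|\bar m(\mu[s])-\bar m(\bar z/s)\|\le K\lambda\,(\|z-\bar z\|+\iota),\tag{16}$$

where $\iota$ is the supremum of $\|z(s)-s\mu[s]\|$ on this interval. By (9) and (10), $\iota\le K\alpha$.

We next compare $m$ and $\bar m$ at the point $\mu[s]$, using

$$m-\bar m=\frac{\operatorname{av}[\omega_ix_i-\bar\omega_i\bar x_i-(\omega_i-\bar\omega_i)\bar m]}{\operatorname{av}\omega_i}.$$

Put $\chi_i=\beta$ for regular samples and $\chi_i=Q_{i,k}^{d/(d+1)}$ for exceptional ones. In both cases,

$$|\omega_i-\bar\omega_i|\le K\chi_i,\qquad\|\omega_ix_i-\bar\omega_i\bar x_i\|\le K\chi_ie_i.$$

For a regular sample, this follows from $\|x_i-\bar x_i\|\le\beta\|x_i\|$ and $\min\{D_i,\bar D_i\}\ge(1+s\|x_i\|)/(2q_0)$. For an exceptional sample, it follows from $\bar x_i=0$, $\bar\omega_i\le q_0^d$, and $\omega_i\le\chi_i(1+s\|x_i\|)^{-2}$.

Hölder's inequality gives $\operatorname{av}\chi_i\le\beta+\beta^{1/(d+1)}M^{d/(d+1)}$. Consequently,

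$$\int_{s_0}^{s_{k+1}}\|m(\mu[s])-\bar m(\mu[s])\|\,ds\le K\operatorname{av}\Big[\chi_i\int_0^\infty(e_i+\lambda)\,ds\Big]\le K\beta^{1/(d+1)}.\tag{17}$$

From (16), (17), and Grönwall's inequality,

$$\|z-\bar z\|\le K\big(\iota+\beta^{1/(d+1)}\big)\quad\text{on }[s_0,s_{k+1}].\tag{18}$$

Choose $\beta$ and $\alpha_0$ so that this is at most $\tau$. Then $b/2\le\|z_{k+1}\|\le B$ by (13) and (15). Since $N_k\le M$, the index $k+1$ is tame. The induction is complete.

**Step 6: Entry.** While $s_k\le s_*$, the iterates are bounded by $BR$, so $\alpha_k$ is bounded away from zero. There is thus a last $k$ with $s_k\le s_*$. It satisfies $s_k>(1-\alpha)s_*$, and

$$\|\mu_k\|\le\frac{(Z+\tau/b)h_*}{1-\alpha}\le r$$

for small $\alpha_0$. Under (S2) with $h_*\ge2$, we have $(1-\alpha)^{-k}=Rs_k\le R$, which bounds the index.

Finally, consider (S1) with any $\alpha\le1/2$. Step 3 is unchanged. Run the induction only up to a constant $s_\circ\le b/h_*\le s_*$. Then (9) gives $\iota\le s_\circ$, so (18) is at most $\tau$ when $s_\circ$ and $\beta$ are small. The last index with $s_k\le s_\circ$, or $k=0$ if there is none, satisfies $\|\mu_k\|\le2B/s_\circ$. Take this as $r'$. ∎

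### B. Proof of Lemma 12

Concavity of $\ell$ gives

$$\mathcal L(\mu-\eta g)\le\mathcal L(\mu)-\eta\,(1-\eta W/2)\|g\|^2.\tag{19}$$

So after an iterate $\nu\in\mathcal B(0,r)$, the whole polygon through the iterates lies in $\{\mathcal L\le\mathcal L(\nu)\}$. It suffices to find a sphere $\|\mu\|=t\in[r,\Gamma]$ on which $\mathcal L>\mathcal L(\nu)$.

For $d=2$, apply $1+\|y+y'\|^2\le2(1+\|y\|^2)(1+\|y'\|^2)$ to the outliers. For $\|\mu\|=t\ge r+2\kappa$, this gives

$$2\big(\mathcal L(\mu)-\mathcal L(\nu)\big)\ge(1-\epsilon)\log\frac{1+(t-\kappa)^2}{1+(r+\kappa)^2}-\epsilon\log\big(2+2(t+r)^2\big).\tag{20}$$

The right side is positive for large $t$, because $\epsilon<1/2$.

For $d>2$, put $F(t)=(1+t^2)^{1-d/2}$. Then $(d-2)\mathcal L(\mu)$ equals a constant minus $\operatorname{av}F(\|\mu-x_i\|)$. At $\nu$, this average is at least $F(r+\kappa)/2$. On the sphere of radius $t$, it is at most $\operatorname{av}F(t-\|x_i\|)$. The mean of the latter over $t\in[r,r+L]$ is at most $\frac2L\int_0^LF$, which tends to zero as $L\to\infty$. A suitable sphere therefore exists with $L$ depending only on $d,r,\kappa$. ∎

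## Appendix D: Proof of Theorem 8

Choose $\theta_1\in(\theta,\theta_\epsilon)$ and a rational $a$ with $\Phi(\theta_1)<a\le\epsilon$. Put a fraction $a$ of the samples at $Le$, where $\|e\|=1$, and the rest at $0$. Each run stays in a half-plane bounded by $\mathbb Re$, so the argument does not depend on $p$.

Divide all positions by $L$. The map $m$ becomes $\pi_L(\mu)e$, where

$$\pi_L(\mu)=\frac{a(L^{-2}+\|\mu\|^2)^{d/2}}{a(L^{-2}+\|\mu\|^2)^{d/2}+(1-a)(L^{-2}+\|\mu-e\|^2)^{d/2}}.$$

As $L\to\infty$, it converges locally uniformly to the locally Lipschitz map $\pi_\infty e$.

Consider the flow $\dot\mu=\pi_\infty(\mu)e-\mu$. Let $\vartheta_0$ and $\vartheta_1$ be the angles that $\mu$ and $\mu-e$ make with $e$. We use the classical stream function of collinear sources,

$$\Psi=(1-a)\Phi(\vartheta_0)+a\Phi(\vartheta_1).$$

Off the axis, $\nabla\Psi$ is a scalar multiple of the rotation by $90^\circ$ of

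$$(1-a)\frac{\mu}{\|\mu\|^d}+a\frac{\mu-e}{\|\mu-e\|^d}.$$

This vector is parallel to $\dot\mu$, so $\Psi$ is conserved.

Choose $A>1$ so large that $\Psi<a$ on the arc $\{Au:\angle(u,e)\le\theta_1\}$. Every trajectory approaches the segment $[0,e]$. At each point of the segment other than $e$, we have $\liminf\Psi\ge a$. Hence the off-axis trajectories from the arc converge to $e$. The trajectory from $Ae$ does too, since $\pi_\infty\le1$. By compactness, all of them enter any given neighborhood of $e$ within a bounded time.

Since $d\ge2$, we can fix $\varrho\le1/2$ such that $1-\pi_L\le\varrho$ on $\mathcal B(e,\varrho)$ for all large $L$. This ball is then invariant under (2).

The iterates form an Euler scheme for $\dot\mu=\pi_Le-\mu$ with time steps $\alpha_k$. They stay in $\mathcal B(0,A)$, so $\sum_k\alpha_k=\infty$. Each step has length at most $1/L$ under (S1), and at most $(A+1)\alpha$ under (S2). By Grönwall's inequality, the scheme approximates the limiting flow uniformly on bounded time intervals when $L$ is large and, under (S2), $\alpha$ is small. The iterates therefore enter $\mathcal B(e,\varrho)$ and remain there.

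With $R=AL$, this gives $\liminf\|\mu_k\|\ge R/(2A)$ in the original units. Finally,

$$\mathbb P\big(\angle(u,e)\le\theta_1\big)\ge\frac{\theta_1-\theta}{\pi}\sin^{p-2}\theta.$$

This proves both claims. ∎

## Appendix E: Proof of Corollary 9

It suffices to take $\kappa=1/8$ and the largest permitted $\epsilon$. The gradient of one sample's loss has norm at most $G$, where $G=1/2$ for $d=2$ and $G=3\sqrt3/16$ for $d=4$. For $\|\mu\|=t\ge\kappa$,

$$\langle g,\mu/t\rangle\ge(1-\epsilon)f(t)-\epsilon G,\qquad f(t)=\frac{t-\kappa}{(1+(t+\kappa)^2)^{d/2}}.\tag{21}$$

We use the following values, all computed from elementary closed forms.

| | Cauchy | Geman–McClure |
|---|---|---|
| $\epsilon G/(1-\epsilon)$ | $3/14<0.2143$ | $3\sqrt3/80<0.065$ |
| $r_1,\ r_2$ | $1/2,\ 4$ | $1/4,\ 1.9$ |
| $f(r_1),\ f(r_2)$ | $>0.26,\ >0.215$ | $>0.09,\ >0.068$ |
| $h_*,\ Y_*$ | $2,\ 3$ | $3/2,\ 1$ |
| Left side of (4) at $\theta=\pi/2$ | $>0.79$ | $>0.249$ |
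| Right side of (4) at $\theta=\pi/2$ | $<0.74$ | $<0.241$ |

*Stationary points.* The positive superlevel sets of $f$ are intervals, since its numerator is affine and its denominator is convex. So (21) is bounded below by a positive constant on $[r_1,r_2]$.

The smallest Hessian eigenvalue of one sample's loss at distance $t$ is

$$\big(1-(d-1)t^2\big)(1+t^2)^{-d/2-1}.$$

For both losses, this is always at least $-1/4$, and it exceeds $0.3$ for $t\le r_1+\kappa$. Thus $\mathcal L$ is strongly convex on $\mathcal B(0,r_1)$. It has exactly one stationary point $\hat\mu$ in $\mathcal B(0,r_2)$. This point lies in $\mathcal B(0,r_1)$ and is the unique minimizer over $\mathcal B(0,r_2)$.

*Global optimality.* Let $\|\mu\|=t\ge r_2$. For the Cauchy loss, put $X=(1+t^2)/2\ge8$. Then (20) with $r=0$ gives

$$2(\mathcal L(\mu)-\mathcal L(0))\ge0.7\log X-0.3\log(4X)>0.$$

For the Geman–McClure loss, moving from $0$ to $\mu$ raises $2\ell$ by more than $0.7$ for each inlier. It lowers $2\ell$ by at most $1$ for each outlier. Again $\mathcal L(\mu)>\mathcal L(0)$. Hence $\hat\mu$ is the unique global minimum.

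*Convergence.* By the table and continuity, $(\theta',h_*,Y_*)$ is admissible for some absolute $\theta'<\pi/2$, and $r_*<r_2$. By Lemma 11, an iterate enters $\mathcal B(0,r_2)$ with probability at least $1-Ce^{-c_0p}$.

On this ball, $W$ is bounded below by an absolute constant, so $\alpha\le\eta_k\le C\alpha$. For small $\alpha_0$, (21) and $\|g\|\le1$ show that a step does not increase $\|\mu\|$ when $r_1\le\|\mu\|\le r_2$. A step from $\mathcal B(0,r_1)$ is too short to leave $\mathcal B(0,r_2)$. The iterates therefore remain in $\mathcal B(0,r_2)$.

By (19), $g(\mu_k)\to0$. Every limit point is then a stationary point in that ball, so $\mu_k\to\hat\mu$. ∎
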